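# Robust Control with Finitely Many Taps for Uniformly Incrementally Stabilizable Nonlinear Time Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking past states turns a time delayed system into a delay-free one, but the controller then grows with the delay. Recent Koopman designs avoid this growth by using two samples of the history. This article asks what is lost by using only finitely many. We consider discrete-time nonlinear systems that start at rest, with a measured state, known constant delays, bounded additive disturbances and arbitrary constraints. Suppose that there is one delay and that the dynamics has a bounded, uniformly continuous derivative. Suppose also that arbitrarily long delays admit time-invariant controllers, of any complexity, with a common safety margin and a common incremental peak gain. We prove that one law, which reads a fixed number of stored samples (taps), then comes arbitrarily close to that margin and gain at every sufficiently long delay. With several delays, finitely many laws cover any set of delay vectors with a common margin and gain. For Lipschitz dynamics with one delay, constraint satisfaction already transfers from a single delay $k$ if the gain there is below an explicit multiple of $k$. A threshold of the same order gives a necessary and sufficient test of whether a given two-sample feedback has bounded incremental gain, with a margin, at all long delays. Two smooth examples show that the linear threshold has the optimal order and that the gain hypothesis cannot be dropped.

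## 1. Introduction

A system with $n$ states and delay $\tau$ is a delay-free system with $n(\tau+1)$ states. Robust model predictive control (MPC) applies to this augmented system, but it becomes expensive for long delays.

Zhang, Yao, Xu, You and Hu [1] avoid the augmentation by building a Koopman model and a tube feedback from the current and the delayed state alone. Their design raises a more basic question. If a nonlinear plant can be controlled well using its whole history, can it be controlled equally well from a number of samples that does not depend on the delay?

Much is known for linear plants. Stabilization independent of the delay is studied in [2], and [3] gives exact matrix-inequality tests for strong delay-independent stability. Stability for all delays is governed by the large-delay limit [4]. For a pure input delay, invariant sets can be computed without augmentation [5]. For state delays, invariant sets in the original state space are conservative [6]. For nonlinear plants, the designs and tests that we know rely on a Krasovskii, Razumikhin or comparison certificate of a prescribed form [7, 8, 9]. They give sufficient conditions and do not compete with arbitrary full-history controllers.

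This article makes three contributions, all for discrete-time plants that start at rest.

(i) We convert any time-invariant controller with a disturbance margin and a finite incremental gain at one delay $k$ into a law with finitely many taps. If $k$ is large enough relative to the gain, this law serves all longer delays. It nearly preserves the tube for Lipschitz plants (Theorem 1). It also nearly preserves the gain if the derivative of the plant is uniformly continuous (Theorem 2). This characterizes the problems that one such law can solve with a uniform gain (Corollary 1). The constraints need not be convex.

(ii) For a given Lipschitz two-sample closed loop, one inequality at one delay certifies all longer delays, with no change of controller. Up to the disturbance margin, the incremental gain is either eventually bounded or grows at least linearly in the delay (Theorem 3 and Corollary 2).

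(iii) We show that the linear threshold is optimal up to a constant. We also give a smooth planar plant that can be controlled safely at every delay, but not by a fixed tap law with a bounded internal signal (Propositions 1 and 2).

Several ideas come from elsewhere. The lattice picture of a delay system goes back to [10]. We implement an approximate closed-loop map as in system level synthesis [11, 12]. The cutoff argument in Theorem 3 is the one used for band operators in [13], and that theorem is analogous to the finite-size criteria of statistical mechanics [14]. Locality of optimal solutions is known for linear spatially invariant systems [15] and for regular nonlinear programs [16]. Here the given controller need not be optimal or have any spatial decay. The new step is to taper its disturbance slowly and to average the resulting trajectories on a much shorter scale. The averaged trajectories are then so close that the plant is almost affine across them.

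Section 2 states the problem. Section 3 constructs the law, and Section 4 proves the one-delay test. Section 5 gives the examples, and Section 6 concludes.

**Notation:** Norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary. Tuples carry the maximum of the norms of their blocks, and sequences carry the supremum norm. The closed unit ball is $\mathbb B$, and $\mathcal W_\delta=\mathcal W\oplus\delta\mathbb B$. A *signal* is a sequence on $\mathbb Z$ that vanishes at all sufficiently negative times. The set of signals with values in $\mathcal W$ is $\mathcal S(\mathcal W)$. We write $Q_h=\{-h,\dots,h\}^{d+1}$, and $e_0,\dots,e_d$ for the unit vectors of $\mathbb Z^{d+1}$. The symbol $\operatorname{avg}$ denotes an arithmetic mean.

## 2. Control problem and preliminaries

### 2.1 Control problem formulation

The plant has a known vector $\tau=(\tau_1,\dots,\tau_d)$ of positive integer delays and obeys

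$$
x_{t+1}=f(z_t)+w_{t+1},\qquad z_t=(x_t,x_{t-\tau_1},\dots,x_{t-\tau_d},u_t). \tag{1}
$$

The state $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R^m$ is the input, and $w\in\mathcal S(\mathcal W)$. We call $z_t$ the *regressor*. The constraint is $z_t\in\mathcal Z$, where $\mathcal Z$ is any set. The map $f$ may be a learned model, in which case $w$ includes the modeling error.

**Assumption 1.** The map $f$ is Lipschitz with constant $L>0$, and $f(0)=0$. The set $\mathcal W$ is compact and convex, with the origin in its interior.

Assumption 1 holds throughout Sections 3 and 4. The next assumption is used only where stated.

**Assumption 2.** The map $f$ is differentiable, and $\|Df(z)-Df(z')\|\le\mu(\|z-z'\|)$ for a nondecreasing function $\mu$ with $\mu(r)\to0$ as $r\to0$.

If $\mathcal Z$ is compact, any $C^1$ map acquires this regularity when it is cut off outside a large ball containing $\mathcal Z$. This changes no trajectory that stays in $\mathcal Z$.

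A *controller* is any causal, time-invariant map from state signals to input signals that sends zero to zero. It may have unlimited memory and may be tailored to the delay. MPC on the augmented state is an example.

**Definition 1 (Tube, gain and margin).** The *response* of a controller is the closed-loop map $\Phi:w\mapsto(x,u)$. Its *tube over* $\mathcal W$ is the set of all regressors $z_t$ produced by signals $w\in\mathcal S(\mathcal W)$. Its *gain on* $\mathcal W$ is the Lipschitz constant of $\Phi$ on $\mathcal S(\mathcal W)$.

The controller is *safe with margin* $\delta$ if its tube $\mathcal R$ over $\mathcal W_\delta$ satisfies $\mathcal R\oplus\delta\mathbb B\subseteq\mathcal Z$. It is *safe with margin $\delta$ and gain $G$* if, in addition, its gain on $\mathcal W_\delta$ is at most $G$.

Thus "gain" always means incremental peak gain. It is at least one, since $w_t$ enters $x_t$ directly.

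### 2.2 Preliminary on taps

For $a\in\mathbb Z^{d+1}$, let $\pi_\tau(a)=a_0+a_1\tau_1+\dots+a_d\tau_d$.

**Definition 2 (Equivalent delays).** We write $\tau\sim_H k$ if $\pi_\tau(a)$ and $\pi_k(a)$ have the same sign in $\{-1,0,1\}$ for every $a\in Q_H$.

This relation has finitely many classes. For $d=1$, all delays greater than $H$ lie in one class.

**Definition 3 (Tap law).** A *tap law of radius* $h$ is a pair of functions $(\psi^x,\psi^u)$ that vanish at zero. It is used as the controller

$$
\begin{aligned}
v_t&=x_t-\psi^x_t, &\qquad \psi^x_t&=\psi^x\big(v_{t+\pi_\tau(a)}:a\in Q_h,\ \pi_\tau(a)<0\big),\\
u_t&=\psi^u_t, & \psi^u_t&=\psi^u\big(v_{t+\pi_\tau(a)}:a\in Q_h,\ \pi_\tau(a)\le0\big).
\end{aligned}\tag{2}
$$

The same pair of functions can be used at all delays in one class of $\sim_h$. The controller stores the last $T=h(1+\tau_1+\dots+\tau_d)$ values of its internal signal $v$. It reads at most $(2h+1)^{d+1}$ values per step.

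For any signal $v$, define $\Psi(v)=(x,u)$ by $x_t=v_t+\psi^x_t$ and $u_t=\psi^u_t$. With $z_t$ the regressor of $\Psi(v)$, define the *defect*

$$
E(v)_{t+1}=\psi^x_{t+1}-f(z_t).
$$

It depends only on $v_s$ for $s\le t$. By construction, $\Psi(v)$ solves (1) with the disturbance $v+E(v)$. Conversely, in the closed loop (1)–(2),

$$
(x,u)=\Psi(v),\qquad v=w-E(v). \tag{3}
$$

## 3. Robust tap control for time delayed systems

Fix a delay vector $k$, a number $\delta>0$, and a controller for $k$, called the *prototype*. Let $\Phi$ be its response and $\mathcal R$ its tube over $\mathcal W_\delta$. Put $R=\max_{w\in\mathcal W_\delta}\|w\|$. Suppose that

$$
\|\Phi(w)-\Phi(w')\|\le\gamma(\|w-w'\|),\qquad w,w'\in\mathcal S(\mathcal W_\delta), \tag{4}
$$

where $\gamma$ is nondecreasing. Gain $G$ corresponds to $\gamma(r)=Gr$.

### 3.1 Construction of the tap law

Choose integers $\ell\ge0$ and $N\ge1$. Set $h=2\ell+N$ and let $\tau\sim_{2h}k$. For $j\in\mathbb Z$, define

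$$
\lambda(j)=\min\{\|a\|_\infty:\pi_k(a)=j\},\qquad
\chi_j=\min\Big\{1,\max\Big\{0,\frac{\ell+N-\lambda(j)}{N}\Big\}\Big\}.
$$

The triangle inequality gives $|\lambda(j+\pi_k(b))-\lambda(j)|\le\|b\|_\infty$. Hence

$$
|\chi_{j+\pi_k(b)}-\chi_j|\le\|b\|_\infty/N. \tag{5}
$$

For a signal $v$ and a time $t$, copy the taps to the time axis of the prototype:

$$
\hat v^{\,t}_{\pi_k(a)}=v_{t+\pi_\tau(a)}\quad(a\in Q_h),\qquad \hat v^{\,t}_j=0\ \text{ otherwise}. \tag{6}
$$

This is well defined. Indeed, if $\pi_k(a)=\pi_k(a')$, then $a-a'\in Q_{2h}$ gives $\pi_\tau(a)=\pi_\tau(a')$. For $b\in Q_{\ell+1}$, form the tapered signal

$$
\omega^{t,b}_j=\chi_{j+\pi_k(b)}\,\hat v^{\,t}_j .
$$

The tap law is defined by

$$
\Psi(v)_t=\operatorname*{avg}_{b\in Q_\ell}\ \Phi(\omega^{t,b})_0 . \tag{7}
$$

To see that (7) has the form (2), note that $\Phi(\omega^{t,b})_0$ uses only entries with $j\le0$. These come from taps with $\pi_\tau(a)\le0$. Moreover, $\omega^{t,b}_0=v_t$ for $b\in Q_\ell$. The state part of (7) is therefore $v_t$ plus a function $\psi^x$ of strictly earlier taps, and the input part defines $\psi^u$. Neither function involves $\tau$.

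Evaluating the law takes $(2\ell+1)^{d+1}$ simulations of the prototype, each of at most $h(1+k_1+\dots+k_d)+1$ steps. This effort is independent of $\tau$.

**Lemma 1 (Defect bounds).** Let $\rho\ge\gamma(R(\ell+1)/N)$ and $v,v'\in\mathcal S(\mathcal W_\delta)$. Let $z_t,z'_t$ be the regressors of $\Psi(v),\Psi(v')$, and put $\Delta_t=\max_{t-T\le s\le t}\|v_s-v'_s\|$.

(i) We have $z_t\in\mathcal R\oplus\rho\mathbb B$, $\ \|E(v)_{t+1}\|\le2L\rho$, and $\|z_t-z'_t\|\le\gamma(\Delta_t)$.

(ii) If Assumption 2 holds and $\gamma(r)=Gr$, then

$$
\|E(v)_{t+1}-E(v')_{t+1}\|\le\Big(2G\mu(\rho)+\frac{4LG}{2\ell+1}\Big)\Delta_t .
$$

**Proof.** We first show that, for $g\in Q_1$, $b\in Q_\ell$ and $j\in\mathbb Z$,

$$
\omega^{t+\pi_\tau(g),\,b}_j=\omega^{t,\,b-g}_{j+\pi_k(g)} . \tag{8}
$$

Both sides carry the weight $\chi_{j+\pi_k(b)}$. If this weight is nonzero, then $\lambda(j+\pi_k(b))\le\ell+N-1$, so $j=\pi_k(a)$ for some $a\in Q_{h-1}$. Since $a+g\in Q_h$, both sides read the sample $v_{t+\pi_\tau(a+g)}$. This proves (8).

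Fix $t$. For $b\in Q_{\ell+1}$, let $Z(b)$ be the regressor at time $0$ of the prototype driven by $\omega^{t,b}$. Equations (7) and (8), with time invariance, give the following.

- The blocks $x_t$ and $u_t$ of $z_t$ are the averages of the corresponding blocks of $Z(b)$ over $b\in Q_\ell$.
- Taking $g=-e_i$, the block $x_{t-\tau_i}$ is the average of the corresponding block over $b\in Q_\ell+e_i$.
- Taking $g=e_0$, the value $\psi^x_{t+1}$ is the average of $f(Z(b))$ over $b\in Q_\ell-e_0$.

In particular,

$$
E(v)_{t+1}=\operatorname*{avg}_{b\in Q_\ell-e_0}f(Z(b))-f(z_t). \tag{9}
$$

Claim (i): The set $\mathcal W_\delta$ is convex and contains zero, so $\omega^{t,b}\in\mathcal S(\mathcal W_\delta)$. By (5), $\|\omega^{t,b}-\omega^{t,0}\|\le R(\ell+1)/N$. Applying (4) and then averaging block by block gives

$$
\|Z(b)-Z(0)\|\le\rho,\qquad\|z_t-Z(0)\|\le\rho. \tag{10}
$$

Since $Z(0)\in\mathcal R$, the first assertion follows. Both terms of (9) are within $L\rho$ of $f(Z(0))$, which gives the second.

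Define $Z'(b)$ from $v'$ in the same way. At times $j\le0$ the two tapered signals differ by at most $\Delta_t$. By causality, their later entries may be set to zero. Thus $\|Z(b)-Z'(b)\|\le\gamma(\Delta_t)$, and averaging gives the third assertion.

Claim (ii): Put $Y(b)=Z(b)-Z'(b)$ and $y=z_t-z'_t$. These vectors have norm at most $G\Delta_t$. Define

$$
J_b=\int_0^1Df\big(Z'(b)+sY(b)\big)\,ds,\qquad J=\int_0^1Df(z'_t+sy)\,ds .
$$

By (10) for $v$ and for $v'$, corresponding points of these segments lie within $\rho$ of the segment for $b=0$. Hence $\|J_b-J_0\|\le\mu(\rho)$ and $\|J-J_0\|\le\mu(\rho)$. Also $\|J_0\|\le L$. With all averages taken over $Q_\ell-e_0$, equation (9) yields

$$
E(v)_{t+1}-E(v')_{t+1}=\operatorname{avg}\big[(J_b-J_0)Y(b)\big]-(J-J_0)y+J_0\big(\operatorname{avg}Y(b)-y\big).
$$

The first two terms contribute at most $2\mu(\rho)G\Delta_t$.

Each block of $\operatorname{avg}Y(b)-y$ is the difference of two averages of one function, over boxes that differ by at most two unit shifts. One shift replaces a fraction $1/(2\ell+1)$ of the terms, so it changes the average by at most $2G\Delta_t/(2\ell+1)$. The last term is therefore at most $4LG\Delta_t/(2\ell+1)$. ∎

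### 3.2 Closed-loop properties

**Theorem 1 (Transfer of the tube).** Let Assumption 1 and (4) hold. Choose an integer $h\ge1$ such that $\rho=\gamma(R/h)$ satisfies $2L\rho\le\delta$. Use the law (7) with $\ell=0$ and $N=h$. For every $\tau\sim_{2h}k$ and all $w,w'\in\mathcal S(\mathcal W)$:

(i) $v_t\in\mathcal W_\delta$ and $z_t\in\mathcal R\oplus\rho\mathbb B$ at all times;

(ii) the responses to $w$ and $w'$ differ by at most $\gamma(\|w-w'\|+4L\rho)$.

In particular, if $d=1$, the prototype has gain $G$ on $\mathcal W_\delta$, and $k>2\lceil2LGR/\delta\rceil$, then one tap law has these properties for every $\tau\ge k$.

**Proof.** Claim (i): The signal $v$ is initially zero. Suppose that $v_s\in\mathcal W_\delta$ for $s\le t$. Apply Lemma 1(i) to $v$ truncated after time $t$. It gives $z_t\in\mathcal R\oplus\rho\mathbb B$ and $\|E(v)_{t+1}\|\le\delta$. By (3), $v_{t+1}\in\mathcal W_\delta$, which completes the induction.

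Claim (ii): By (3) and Lemma 1(i), $\|v-v'\|\le\|w-w'\|+4L\rho$. The last bound in Lemma 1(i) gives the claim.

For the final statement, take $h=\lceil2LGR/\delta\rceil$. ∎

Theorem 1 leaves the offset $4L\rho$ in the incremental bound. Averaging removes it.

**Theorem 2 (Transfer of the gain).** Let Assumptions 1 and 2 hold, and let the prototype have gain at most $G$ on $\mathcal W_\delta$. Choose $\varepsilon\in(0,1)$ and $\rho>0$ with

$$
2L\rho\le\delta,\qquad4G\mu(\rho)\le\varepsilon. \tag{11}
$$

Use the law (7) with

$$
\ell=\lceil4LG/\varepsilon\rceil,\qquad N=\lceil GR(\ell+1)/\rho\rceil,\qquad h=2\ell+N. \tag{12}
$$

For every $\tau\sim_{2h}k$:

(i) the tube over $\mathcal W$ lies in $\mathcal R\oplus\rho\mathbb B$;

(ii) the gain on $\mathcal W$ is at most $G/(1-\varepsilon)$;

(iii) if $w\in\mathcal S(\mathcal W)$ satisfies $\|w_{t+1}\|\le L_w\|z_t\|+\bar w$ for $t\ge t_0$, with $L_w,\bar w\ge0$ and $\theta=\varepsilon+L_wG<1$, then

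$$
\|z_t\|\le GR\,\theta^{\lfloor(t-t_0)/(T+1)\rfloor}+\frac{G\bar w}{1-\theta},\qquad t\ge t_0 .
$$

**Proof.** Claim (i): By (12), Lemma 1 applies with this $\rho$. The induction in Theorem 1 is unchanged and also gives $v\in\mathcal S(\mathcal W_\delta)$.

Claim (ii): By (11) and (12), the constant in Lemma 1(ii) is at most $\varepsilon$. Hence (3) gives $\|v-v'\|\le\|w-w'\|+\varepsilon\|v-v'\|$. Both internal signals are bounded, so $\|v-v'\|\le\|w-w'\|/(1-\varepsilon)$. Now apply Lemma 1(i).

Claim (iii): Let $m_t=\max_{t-T\le s\le t}\|v_s\|$, so that $m_t\le R$. Lemma 1 with $v'=0$ gives $\|z_t\|\le Gm_t$ and $\|E(v)_{t+1}\|\le\varepsilon m_t$. Thus $\|v_{t+1}\|\le\theta m_t+\bar w$ for $t\ge t_0$. The positive part of $m_t-\bar w/(1-\theta)$ is therefore nonincreasing and shrinks by at least the factor $\theta$ every $T+1$ steps. ∎

Claim (iii) covers proportional modeling errors of the kind used in [1]. When $\bar w=0$, it gives exponential convergence to the origin.

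**Corollary 1 (Finitely many taps suffice).** Let Assumption 1 hold and let $0<\delta'<\delta$.

(i) Let Assumption 2 hold. Suppose that each delay vector in a set $\mathcal T$ has a controller that is safe with margin $\delta$ and gain $G$. For each $G'>G$ there are finitely many tap laws such that, at every $\tau\in\mathcal T$, one of them is safe with margin $\delta'$ and gain $G'$. If $d=1$ and $\mathcal T$ is infinite, one tap law does this at every sufficiently long delay, whether or not it belongs to $\mathcal T$.

(ii) Let $d=1$ and let $Df$ be Lipschitz. The following are equivalent.

- (a) One tap law is safe at all sufficiently long delays, with a common positive margin and a common finite gain.
- (b) Some delays $k_i\to\infty$ have controllers that are safe with a common positive margin and gains $G_i=o(k_i^{1/3})$.

(iii) Let $d=1$. If some delays $k_i\to\infty$ have controllers that are safe with margin $\delta$ and gains $G_i=o(k_i)$, then one tap law is safe with margin $\delta'$ at all sufficiently long delays. Its internal signal stays in $\mathcal W_\delta$.

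**Proof.** We apply the theorems with $\mathcal W_{\delta'}$ in place of $\mathcal W$ and $\delta-\delta'$ in place of $\delta$. We always take $\rho\le\rho_0=(\delta-\delta')/\max\{1,2L\}$. The tube inclusion then gives safety with margin $\delta'$.

Claim (i): Take $\varepsilon=1-G/G'$ and choose $\rho\le\rho_0$ with $4G\mu(\rho)\le\varepsilon$. The radius $h$ in (12) does not depend on the prototype. Choose one prototype from each class of $\sim_{2h}$ that meets $\mathcal T$. If $d=1$ and $\mathcal T$ is infinite, one of these classes contains all delays above $2h$.

Claim (ii): Clearly (a) implies (b). Assume (b), with margin $\delta$, and write $\mu(r)=L_2r$ with $L_2>0$. Take $\varepsilon=1/2$ and $\rho=\min\{\rho_0,1/(8L_2G_i)\}$. Then (12) gives $h=O(G_i^3)=o(k_i)$. Hence $k_i>2h$ for some $i$, and Theorem 2 gives (a).

Claim (iii): Take $h=\lceil G_iR/\rho_0\rceil=o(k_i)$ in Theorem 1. ∎

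**Remark 1 (Initial histories).** A tap law reads only the current plant state. Suppose that it is switched on at $t=0$ with empty memory, while the plant has a nonzero history. Let $z^0_t$ be $z_t$ with all samples from negative times replaced by zero. For $t\ge0$, the trajectory is the response from rest to

$$
w'_0=x_0,\qquad w'_{t+1}=w_{t+1}+f(z_t)-f(z_t^0).
$$

A tap law that is safe with margin $\delta'$ therefore also satisfies the constraints from every history of norm at most $\delta'/\max\{1,L\}$. We do not claim that a larger region of attraction of the prototype is preserved.

## 4. A one-delay test for a given feedback

Now suppose that a feedback $u_t=\kappa(x_t,x_{t-\tau_1},\dots,x_{t-\tau_d})$ has been substituted into the plant. We keep the symbol $f$ for the resulting map, which has no input and satisfies Assumption 1. Write $G_\tau(\mathcal W)$ for its gain on $\mathcal W$ and $\mathcal R_\tau(\mathcal W)$ for its tube over $\mathcal W$.

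Fix $k$, $\delta>0$ and $\varepsilon\in(0,1)$, and suppose that $G=G_k(\mathcal W_\delta)$ is finite. With $R$ as in Section 3, put

$$
N=\lceil6LGR/\delta\rceil,\qquad M=\lceil LG/\varepsilon\rceil .
$$

### 4.1 Exact embedding of trajectories

**Lemma 2 (Embedding).** Let $\tau\sim_{2(M+N)}k$. Let $x$ be a trajectory at delay $\tau$ with $w\in\mathcal S(\mathcal W)$, and let $c\in\mathbb Z$. There is a trajectory $x'$ at delay $k$, with disturbance $w'\in\mathcal S(\mathcal W_{2\delta/3})$, such that

$$
x'_{\pi_k(a)}=x_{c+\pi_\tau(a)}\qquad\text{for all }a\in Q_M. \tag{13}
$$

**Proof.** Use (7) with $\ell=0$, at both delays. By Lemma 1(i), both defects are bounded by $2LGR/N\le\delta/3$ on $\mathcal S(\mathcal W_\delta)$.

Since there is no input, the recursion (2) defines $v$ without affecting $x$. By Theorem 1 and (3), $x=\Psi(v)$ with $v\in\mathcal S(\mathcal W_{\delta/3})$.

Define $v'_{\pi_k(a)}=v_{c+\pi_\tau(a)}$ for $a\in Q_{M+N}$, and $v'_j=0$ otherwise. This is well defined for the same reason as (6). Let $x'=\Psi(v')$, with the law used at delay $k$. This is a trajectory with disturbance $v'+E(v')\in\mathcal S(\mathcal W_{2\delta/3})$. For $a\in Q_M$, the two sides of (13) are the same function of the same tap values. ∎

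### 4.2 Gain and tube at all equivalent delays

**Theorem 3 (One-delay test).** Under Assumption 1, every $\tau\sim_{2(M+N)}k$ satisfies

$$
\mathcal R_\tau(\mathcal W)\subseteq\mathcal R_k(\mathcal W_\delta),\qquad G_\tau(\mathcal W)\le\frac{G_k(\mathcal W_\delta)}{1-\varepsilon}.
$$

**Proof.** Since $M\ge1$, equation (13) gives $z_c=z'_0$. This proves the inclusion.

For the gain, fix $t_0\le t_1$ and consider disturbances supported on $[t_0,t_1]$. The map

$$
S:(w_{t_0},\dots,w_{t_1})\mapsto(x_{t_0},\dots,x_{t_1})
$$

is Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. Its domain is a convex body. It therefore suffices to prove $\|DS\|\le G/(1-\varepsilon)$ at every interior point of differentiability.

Let $w$ be such a point, let $\eta$ be a direction, and put $\xi=DS(w)\eta$. Extend $\xi$ and $\eta$ by zero before $t_0$, and let $\zeta_t$ be the regressor of $\xi$. We have $S(w+s\eta)=x+s\xi+o(s)$. Since $f$ is Lipschitz, equation (1) gives

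$$
f(z_t+s\zeta_t)=f(z_t)+s(\xi_{t+1}-\eta_{t+1})+o(s),\qquad t<t_1 . \tag{14}
$$

Choose $c\le t_1$ with $\|\xi_c\|=\|\xi\|$, and take $x',w'$ from Lemma 2. Put $\phi_j=\max\{0,1-\lambda(j)/M\}$. For $j\le0$, define

$$
\xi'_j=\phi_j\,\xi_{c+\pi_\tau(a)}\quad\text{if }j=\pi_k(a),\ a\in Q_M,
$$

and $\xi'_j=0$ otherwise. Let $\zeta'_j$ be the regressor of $\xi'$ at delay $k$. For $s>0$, the sequence $x'+s\xi'$ is a trajectory up to time $0$, with disturbance

$$
w^s_{j+1}=x'_{j+1}+s\xi'_{j+1}-f(z'_j+s\zeta'_j),\qquad j<0 .
$$

We compare $w^s$ with $w'$ in two cases.

If $\phi_{j+1}>0$, write $j+1=\pi_k(a)$ with $a\in Q_{M-1}$, and put $t+1=c+\pi_\tau(a)\le c$. The points $a-e_0$ and $a-e_0-e_i$, $1\le i\le d$, lie in $Q_M$ at sup-distance one from $a$. Hence $z'_j=z_t$ and $\|\zeta'_j-\phi_{j+1}\zeta_t\|\le\|\xi\|/M$. Using (14) with $s\phi_{j+1}$ in place of $s$ gives

$$
\|w^s_{j+1}-w'_{j+1}-s\phi_{j+1}\eta_{t+1}\|\le sL\|\xi\|/M+o(s).
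$$

If $\phi_{j+1}=0$, then $\xi'_{j+1}=0$ and every weight in $\zeta'_j$ is at most $1/M$. Hence $\|w^s_{j+1}-w'_{j+1}\|\le sL\|\xi\|/M$.

Only finitely many entries of $w'$ change. For small $s$, the signal $w^s$ thus takes values in $\mathcal W_\delta$. Set $w^s$ and $w'$ to zero after time $0$, and apply the gain bound at delay $k$:

$$
s\|\xi\|=s\|\xi'_0\|\le sG\big(\|\eta\|+L\|\xi\|/M\big)+o(s).
$$

Divide by $s$ and let $s\to0$. Since $LG/M\le\varepsilon$, we obtain $\|\xi\|\le G\|\eta\|/(1-\varepsilon)$. ∎

**Corollary 2 (Bounded or at least linear).** Let $d=1$ and let Assumption 1 hold. The following are equivalent.

(a) For some $\delta>0$, $\ \limsup_{\tau\to\infty}G_\tau(\mathcal W_\delta)<\infty$.

(b) For some $\delta>0$ and one delay $k$, with $R=\max_{w\in\mathcal W_\delta}\|w\|$,

$$
G_k(\mathcal W_\delta)<\frac{\delta\,(k-4)}{28LR}. \tag{15}
$$

Moreover, (15) implies $G_\tau(\mathcal W_{\delta/2})\le2G_k(\mathcal W_\delta)$ for all $\tau\ge k$. If (a) fails, then $G_\tau(\mathcal W_\delta)$ grows at least linearly in $\tau$ for every $\delta>0$.

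**Proof.** Under (a), inequality (15) holds for all large $k$. Conversely, apply Theorem 3 to $\mathcal W_{\delta/2}$, with margin $\delta/2$ and $\varepsilon=1/2$. Since $R\ge\delta$,

$$
2(M+N)\le4+4LG+24LGR/\delta\le4+28LGR/\delta<k .
$$

Thus every $\tau\ge k$ is equivalent to $k$, which gives the bound and (a). Finally, if (a) fails, then (15) fails for all $\delta$ and $k$. ∎

## 5. Examples

Both examples have one delay and use maximum norms.

### 5.1 The linear threshold has the optimal order

Let $\sigma$ be smooth, with $\sigma(y)=0$ for $y\le0$, $\ \sigma(y)=y-\frac12$ for $y\ge1$, and $0\le\sigma'\le1$. Then $y-\frac12\le\sigma(y)\le\max\{y,0\}$. Consider

$$
x_1^+=w_1,\qquad x_2^+=\sigma(x_3+3x_1-3x_{1,-\tau}-5)+w_2,\qquad x_3^+=x_2+w_3, \tag{16}
$$

with $\mathcal W=[-1,1]^3$ and $\delta=1$. Here $L=7$ and $R=2$.

**Proposition 1.** System (16) has $G_\tau(\mathcal W_\delta)\le50\tau$ for every even $\tau$. For every odd $\tau$, its tube over $\mathcal W$ is unbounded.

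**Proof.** The argument $y_t$ of $\sigma$ satisfies

$$
y_t=\sigma(y_{t-2})+\alpha_t,\qquad\alpha_t=w_{2,t-1}+w_{3,t}+3(w_{1,t}-w_{1,t-\tau})-5 .
$$

Let $\tau$ be even and $\|w\|\le2$. In $\sum_{i=0}^{r-1}\alpha_{t-2i}$, all but at most $\tau$ of the terms in $w_1$ cancel. The sum is therefore at most $6\tau-r$.

Let $r\ge0$ be the least integer with $y_{t-2r}\le0$. It exists because $y=-5$ at rest. If $r\ge1$, then $0<y_t\le6\tau-r$. Hence $r<6\tau$ in every case.

Now $\sigma'(y_{t-2r})=0$, and each $\alpha_t$ is $8$-Lipschitz in $w$. By the chain rule, the derivative of $\sigma(y_t)$ with respect to $w$ has norm at most $8r\le48\tau$. The gain is thus at most $48\tau+2$.

For odd $\tau$, take $w_{1,t}=(-1)^t$ for $t\ge0$ and set all other entries to zero. Then $\alpha_t=1$ for even $t\ge\tau$, so $y_t\ge y_{t-2}+\frac12$. ∎

At even delays $k$, system (16) has a bounded tube and $LGR/\delta\le700k$. A condition $k>c\,LGR/\delta$ with $c<1/700$ would therefore suffice in neither Theorem 1 nor Theorem 3.

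### 5.2 Safety alone does not give finitely many taps

Consider the smooth plant with state $(p,y)$,

$$
p^+=w_1,\qquad y^+=\tanh(4y)+(p^2+p_{-\tau}^2)\,u+w_2, \tag{17}
$$

and $\mathcal W=[-1,1]\times[-0.1,0.1]$. Let $\mathcal Z$ be the polytope on which all state coordinates lie in $[-2,2]$, $|u|\le33$, and $|y-p_{-\tau}|\le1.6$.

**Proposition 2.**

(i) For every $\tau\ge1$, plant (17) has a controller that is safe with margin $0.05$.

(ii) Suppose that a tap law of radius $h\ge1$ keeps $z_t\in\mathcal Z$ and $\|v_t\|\le V$ at delay $\tau$, for all $w\in\mathcal S(\mathcal W)$. Then

$$
\lfloor\tau/(h+2)\rfloor\le2(h+1)\log_2(200V+1).
$$

**Proof.** Claim (i): We may allow $|w_1|\le1.1$ and $|w_2|\le0.2$. Call a time $s$ a *pulse* if $|p_s|\ge1/4$.

If $(t-\tau,t]$ contains a pulse, and $t$ or $t-\tau$ is a pulse, choose $u_t$ so that $y_{t+1}-w_{2,t+1}=\operatorname{sign}p_s$, where $s$ is the oldest pulse in $(t-\tau,t]$. Otherwise put $u_t=0$. Then $|u_t|\le32$ and $|y_t|\le1.2$.

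If $u_t=0$ and $|y_t|\ge0.7$, then $y_{t+1}$ has the same sign and $|y_{t+1}|\ge0.7$. The set of pulses in $(t-\tau,t]$ changes only when $t$ or $t-\tau$ is a pulse. By induction, whenever this set is nonempty, $y_{t+1}$ has the sign of its oldest pulse and modulus at least $0.7$.

Consequently $|y_t-p_{t-\tau}|\le1.2$ if $t-\tau$ is a pulse, and $|y_t-p_{t-\tau}|\le1.45$ otherwise. This gives the stated margin.

Claim (ii): Put $K=\lfloor\tau/(h+2)\rfloor$, and assume $K\ge1$. Let $t_j=j(h+2)$ for $0\le j\le K$. For each choice of signs $s_1,\dots,s_K$, with $s_0=1$, define a run from time $0$ by $w_t=\bar w_t+r_t$, as follows.

- The entry $\bar w_{1,t}$ equals $0.99s_j$ at $t=t_j$ and zero at other times.
- The entry $\bar w_{2,t}$ equals $\pm0.09$, with the sign of the undisturbed value of $y_t$. Zero counts as positive.
- The vector $r_t$ is the unique element of $[0,0.01)^2$ for which $v_t\in0.01\,\mathbb Z^2$.

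Then $w_t\in\mathcal W$ and $|y_t|\ge0.08$ for $t\ge0$.

Let $0\le j<K$. For $t_j+\tau<t<t_{j+1}+\tau$, both $|p_t|$ and $|p_{t-\tau}|$ are below $0.01$. The control term in (17) is then below $0.01$ in modulus. During these $h+1\ge2$ steps, $y$ keeps its sign. Its modulus exceeds $0.37$ after one step and $0.9$ after each later step. Since $|p_{t_{j+1}}|\ge0.98$, the constraint at time $t_{j+1}+\tau$ forces

$$
s_{j+1}=\operatorname{sign}y_{t_j+\tau+1}. \tag{18}
$$

We claim that distinct sign choices give distinct tuples $(v_{\tau-h},\dots,v_\tau)$. Suppose that two choices first differ at index $j+1$ and give the same tuple. Their runs coincide up to time $t_{j+1}-1$.

By (2), (17) and the rule for $w$, the pair $(x_t,v_t)$ at any time $t>\tau$ is determined by $v_{t-h-1},\dots,v_{t-1}$ and the run up to time $t-\tau+h$. For $t\le t_j+\tau+1$, we have $t-\tau+h\le t_{j+1}-1$. By induction, the two runs have the same $(x_t,v_t)$ for $\tau<t\le t_j+\tau+1$. This contradicts (18).

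Each $v_t$ takes at most $(200V+1)^2$ values. Hence $2^K\le(200V+1)^{2(h+1)}$. ∎

For fixed $V$, the radius must therefore grow at least like $\sqrt\tau$, even for discontinuous laws designed for the particular delay. So the gain hypothesis in Corollary 1(iii) cannot be removed, even when the constraints are convex.

## 6. Conclusions

Consider a smooth discrete-time plant with one delay that starts at rest. If time-invariant full-history controllers achieve a common safety margin and incremental gain at arbitrarily long delays, then one law with finitely many taps nearly matches them at all long delays. A single prototype determines that law. For constraint satisfaction, and for the analysis of a given feedback, the prototype delay needs only to be proportional to its gain, and this order is optimal. Without a gain hypothesis, no fixed tap law with a bounded internal signal need exist.

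One quantitative gap remains. To preserve the gain in synthesis, with a Lipschitz derivative, our construction needs a prototype delay of order $G^3$, while the lower bound is of order $G$. We have not determined the exact order.
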